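# Asymptotically Optimal Value-Based Trials of Many Combined Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value-based clinical trial chooses allocations and a stopping time to maximize the population benefit of the selected arm, net of sampling costs. We solve this problem to first order for combinations of $k$ exchangeable components, each given at one of finitely many doses. The prior is normal, with a dot-product covariance that allows interactions of every order. Prior means and sampling costs are additive across components, and rewards may be discounted. We let $k$ and the sampling variance grow, at arbitrary relative rates, with costs and discounting scaled so that both matter. The normalized optimal value over all fully sequential policies converges to the value of a control problem for a single component. It is attained to any fixed accuracy by a trial that has a bounded number of stages of prespecified sizes, randomizes components independently, and never estimates an interaction. Adaptive allocation can have first-order value in this limit, whereas adaptive stopping has none. We also treat arbitrary normal priors on $M$ arms with variances at most $\sigma^2$, equal sampling costs, and no discounting. There, the largest possible gain from adaptive stopping for a population of size $P$ is $(1+o(1))P\sigma\sqrt{\log\log M}$.

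**Keywords:** Bayesian • clinical trials • combination therapies • sequential experimentation • ranking and selection • mean-field control

## 1. Introduction

Many treatments are packages of drugs, procedures, and services, each of which can be delivered at several intensities. A trial of such packages can have far more arms than patients. It can succeed only because outcomes on one arm are informative about the others.

Chick, Gans, and Yapar (2021), hereafter CGY, formulate the economic design problem for trials with correlated arms and name combination therapies as a principal application. They ask which arm each patient should receive and when recruitment should end. Bellman's equation answers both questions in principle but is too large to solve, so they develop index heuristics. In their experiments, adaptive allocation with an optimized *fixed* sample size outperformed the adaptive stopping rules they tested. The form of an optimal trial remained open. Three lines of work bear on that question.

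Sequential sampling theory gives optimal or diffusion-optimal policies when the final decision turns on a single comparison (Chick and Frazier 2012, Chick et al. 2017, Liang et al. 2022). For many correlated arms, the standard tools are look-ahead indices with consistency guarantees (Frazier et al. 2009, CGY).

Factorial design exploits the product structure of the arms. Box and Wilson (1951) proposed a sequence of first-order experiments around a moving center. Chick et al. (2019) apply value-based heuristics to factorial trials, and Shyamal et al. (2025) optimize independently randomized components for estimation. These works do not identify the Bayes-optimal sequential trial.

Spin glass theory studies the optimization of the Gaussian functions that serve as our priors. El Alaoui et al. (2021) analyze a class of message-passing algorithms through a scalar control problem. Huang and Sellke (2021) bound all suitably Lipschitz algorithms for even models, and Benning and Döring (2026) obtain deterministic limits for gradient span algorithms. These results concern restricted classes of algorithms that have exact access to the function.

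We determine the limiting optimal value over *all* policies when observations are noisy, costly, and available only at actual treatment combinations. The limit is one of many components and weakly informative patients. In it, the trial separates into one small trial per component, and these are linked only through a deterministic covariance matrix.

### 1.1. Overview

Section 2 gives the model. Section 3 defines the one-component problem and states the main theorem. Section 4 assesses adaptive allocation and adaptive stopping, the latter for arbitrary normal priors. Section 5 discusses implications and limitations. Appendices A–C contain the proofs.

## 2. Model for Fully Sequential Trials of Combined Interventions

### 2.1. Arms, Prior, and Outcomes

There are $k$ components and $d+1\ge2$ doses. We represent the doses by a set $\mathcal A$ of $d+1$ affinely independent unit vectors in $\mathbb R^d$. An arm is a unit vector
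$$x=k^{-1/2}(a_1,\dots,a_k)\in\mathbb R^{dk},\qquad a_i\in\mathcal A .$$
For any $y\in\mathbb R^{dk}$, we write $y_i\in\mathbb R^d$ for its $i$th part.

Each point $Y$ of the simplex $\mathcal S=\operatorname{conv}\mathcal A$ is the mean of exactly one distribution on $\mathcal A$. Thus $Y$ specifies randomization probabilities. Let $\Gamma(Y)$ be the covariance matrix of that distribution. With two doses, $\mathcal A=\{\pm1\}$ and $\Gamma(Y)=1-Y^2$.

Let $\mu$ and $c$ be functions on $\mathcal A$, extended affinely to $\mathcal S$. Put $\bar\mu(y)=k^{-1}\sum_i\mu(\sqrt k\,y_i)$, and define $\bar c$ likewise. The mean net benefit of arm $x$ is $\sqrt k\,\bar\mu(x)+\theta(x)$, where $\theta$ is centered and normal with
$$\operatorname{Cov}(\theta(x),\theta(x'))=\xi(x\cdot x'),\qquad \xi(q)=\sum_{p\ge0}\xi_pq^p. \tag{1}$$
A patient's outcome is the mean of the assigned arm plus independent $\mathcal N(0,\lambda)$ noise.

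**Assumption 1.** *We have $c>0$ on $\mathcal A$, and $0\le\xi_p\le B^{p+1}/p!$ for some $B$ and all $p$.*

The coefficient $\xi_1$ governs main effects, and $\xi_p$ governs $p$-factor interactions. With two doses, $\xi(q)=\sigma^2e^{2\zeta(q-1)}$ is the squared exponential kernel. More generally, any positive definite correlation matrix among doses, including that of CGY, can be written as $\kappa_0+(1-\kappa_0)\,a\cdot a'$ for some $\mathcal A$ and $\kappa_0\in(0,1)$. So (1) includes the exponential of the average dose correlation between two arms, and any polynomial in that average with nonnegative coefficients.

### 2.2. The Value-Based Trial Design Problem

A policy $\pi$ chooses arms $x_1,x_2,\dots$, a stopping time $T$, and an arm $D$ to be adopted for $P$ patients. It may use all earlier outcomes and may randomize. As in CGY,
$$V^\pi=\mathbb E_\pi\Big[\Delta^TP\big(\sqrt k\,\bar\mu(D)+\theta(D)\big)-\sum_{t=1}^T\Delta^{t-1}c_{x_t}\Big],\qquad V^*=\sup_\pi V^\pi .$$

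Perfect information is worth $O(P\sqrt k)$. Main effects have size $k^{-1/2}$, so learning them takes on the order of $k\lambda$ patients. Costs, discounting, and benefits therefore compete when
$$c_x=\frac{P\,\bar c(x)}{\lambda\sqrt k},\qquad \Delta=e^{-\rho/(k\lambda)},\qquad\rho\ge0. \tag{2}$$
We adopt this scaling and hold $\mathcal A,\xi,\mu,c,\rho$ fixed.

## 3. Asymptotically Optimal Combination Trial

### 3.1. Plans for One Component

A *plan* consists of a number of stages $R\ge0$, stage lengths $\alpha_1,\dots,\alpha_R\ge0$, and Borel decision rules $F_1,\dots,F_{R+1}$. It generates
$$Y_r=F_r(\omega,O_1,\dots,O_{r-1})\in\mathcal S,\qquad w_r=\alpha_r\Gamma(Y_r),\qquad O_r=w_r^{1/2}g_r+N_r,$$
and a selected dose $X=Y_{R+1}\in\mathcal A$. The uniform seed $\omega$, the standard normal vectors $N_r$, and the family $(g_r)$ are independent. The $g_r\in\mathbb R^d$ are centered and jointly normal, with
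$$\mathbb E[g_rg_s^{\mathsf T}]=\xi'(q_{rs})I_d,\qquad q_{rs}=\mathbb E[Y_r\cdot Y_s],\qquad r,s\le R+1. \tag{3}$$
This defines the joint law recursively, because $Y_r$ involves only $g_1,\dots,g_{r-1}$.

One can read $g_r$ as the component's dose-response curve against the background treatment given in stage $r$. Equation (3) says how that curve decorrelates as the background changes. With $s_r=\alpha_1+\dots+\alpha_r$, the value of the plan is
$$J=e^{-\rho s_R}\,\mathbb E[\mu(X)+X\cdot g_{R+1}]-\sum_{r=1}^R\mathbb E[c(Y_r)]\int_{s_{r-1}}^{s_r}e^{-\rho s}\,ds .$$
Let $J^*$ be the supremum of $J$ over plans. It does not involve $k$ or $\lambda$.

### 3.2. From a Plan to a Trial

Call a plan *regular* if it has the following properties:

- Every $\alpha_r$ is positive, and $(q_{rs})_{r,s\le R}$ is nonsingular.
- Each $F_r$ takes finitely many values and is continuous almost everywhere.
- For $r\le R$, these values lie in the interior of $\mathcal S$.

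A regular plan generates a trial in which each component $i$ has an independent seed $\omega_i$. Stage $r$ has three steps.

1. **Randomize.** Set $\hat Y_{r,i}=F_r(\omega_i,\hat O_{1,i},\dots,\hat O_{r-1,i})$ and $y_r=k^{-1/2}(\hat Y_{r,i})_i$. Enroll $n_r=\lceil\alpha_rk\lambda\rceil$ patients. Draw all their doses independently, with mean $\hat Y_{r,i}$ for component $i$.

2. **Estimate main effects.** Let $\mathsf y_t$ be the outcome less its prior mean, and let $\bar{\mathsf y}$ be its average over the stage. Let $\hat w_r$ be block diagonal with blocks $\alpha_r\Gamma(\hat Y_{r,i})$. Summing over the stage, compute
$$\hat g_r=\hat w_r^{-1}\lambda^{-1}\sum_t(x_t-y_r)(\mathsf y_t-\bar{\mathsf y}).$$

3. **Correct for feedback.** Let $\hat o_r$ be the vector in $\hat g_r+\operatorname{span}(y_1,\dots,y_r)$ that satisfies $\hat o_r\cdot y_j=\sqrt k\,\mathbb E[g_r\cdot Y_j]$ for $j\le r$. If the $y_j$ are linearly dependent, take $\hat o_r=\hat g_r$. Set $\hat O_r=\hat w_r^{1/2}\hat o_r$.

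After stage $R$, apply $F_{R+1}$ to each component and select $D=y_{R+1}$. Step 3 plays the role of the Onsager correction in approximate message passing (Bayati and Montanari 2011, Bolthausen 2014).

### 3.3. Main Result

**Theorem 1.** *Suppose Assumption 1 and the scaling (2) hold. For every $\varepsilon>0$, there are a regular plan and a number $K$ such that, for all $k\ge K$ and $\lambda\ge K$, the trial $\pi$ generated by the plan satisfies*
$$J^*-\varepsilon\;\le\;\frac{V^\pi}{P\sqrt k}\;\le\;\frac{V^*}{P\sqrt k}\;\le\;J^*+\varepsilon .$$
*The last inequality holds for all $k\ge K$ and $\lambda\ge1$.*

For example, take two doses, $\xi(q)=\sigma^2q$, $\mu=0$, $\rho=0$, and constant $c$. All the $g_r$ then coincide, and $Y_r=0$ is the most informative choice. One equally randomized stage is therefore asymptotically optimal, and
$$J^*=\max_{\alpha\ge0}\Big\{\sigma^2\sqrt{\frac{2\alpha}{\pi(1+\alpha\sigma^2)}}-c\alpha\Big\}.$$

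The main work is the upper bound, because a policy may choose any sequence of arms. We first group its patients into boundedly many cells. We then show that it learns about a typical component essentially no faster than a plan with one stage per cell. Next, we show that its reward is asymptotically a sum of one martingale term per component. Finally, we construct a plan that imitates a randomly chosen component.

## 4. The Value of Adaptivity

### 4.1. Does Adaptive Allocation Matter?

It can, even when each component has only two doses.

**Proposition 1.** *Let $\mathcal A=\{\pm1\}$, $\xi(q)=q^2/2$, $\mu=0$, and $\rho=0$, and let $c$ be a sufficiently small constant. Then $J^*>0.52$. Policies whose sample size and allocations do not depend on outcomes have $V^\pi\le(1/2+o(1))P\sqrt k$ as $k\to\infty$ with $\lambda\ge1$.*

### 4.2. Does Adaptive Stopping Matter?

The trial in Theorem 1 has a fixed sample size. The next result shows that a fixed sample size loses little on the scale $\sqrt{\log M}$, whatever the prior.

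Consider the general model of CGY with at most $M$ arms, a common sampling cost, and no discounting. Allow any positive sampling variances and any normal prior, possibly singular, whose variances are at most $\sigma^2$. Let $V^*_{\rm fix}$ be the optimal value when the sample size is fixed in advance and allocation is adaptive. CGY (Section 2.4) use differences of this kind to price a fully adaptive trial.

**Theorem 2.** *In every such problem,*
$$V^*-V^*_{\rm fix}\le P\sigma\Big(1+\sqrt{2+2\log\big(2+\sqrt{2\log M}\big)}\Big).$$
*The supremum of $(V^*-V^*_{\rm fix})/(P\sigma)$ over these problems is $(1+o(1))\sqrt{\log\log M}$ as $M\to\infty$.*

By comparison, a trial itself can be worth order $P\sigma\sqrt{\log M}$, as in Theorem 1.

## 5. Discussion and Conclusions

Theorem 1 answers the allocation and stopping questions, to first order, for large combination trials. Each component's randomization probabilities need depend only on a random seed and its own corrected main-effect estimates. Recruitment can end at a prespecified time. Interactions are exploited by shifting the background treatment and measuring main effects again.

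The result also bears on two practical concerns raised by CGY. Every dose has a probability bounded away from zero for every patient, so randomization has no first-order cost. Outcomes are needed only at $R$ analyses, where $R$ does not grow with $k$ or $\lambda$.

There are limitations. The formula for $J^*$ is variational, and we prove no rate of convergence or bound on $R$. For fixed $\lambda$, we prove the upper bound but not that it is exact. Both theorems control additive errors in total value. They do not make fixed sample sizes efficient in trials with few arms, where the optimal regret can be much smaller than $P\sigma$.

## Appendix A. Proof of the Upper Bound in Theorem 1

### A.1. Reductions and Notation

Let $k\to\infty$ with $\lambda\ge1$. Values are normalized by $P\sqrt k$. We need only consider policies at least as good as stopping at once.

We have $\mathbb E\max_x\theta(x)^2=O(k)$. Hence forcing a policy to stop by time $\bar\alpha k\lambda$ loses an amount that vanishes uniformly as $\bar\alpha\to\infty$. For $\rho>0$, this follows from discounting. For $\rho=0$, it follows from $\mathbb ET=O(k\lambda)$ and the Markov and Cauchy–Schwarz inequalities.

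Fix $\bar\alpha$ and $\delta\in(0,1)$. Put
$$b=\lceil\delta k\lambda\rceil,\qquad L=\lceil\bar\alpha/\delta\rceil,\qquad \tau_l=lb,\qquad n=\tau_L.$$
Block $l$ consists of the patients in $(\tau_{l-1},\tau_l]$. Rounding $T$ up to a multiple of $b$ loses $O(\delta)$, and later blocks are empty. By conditioning on its seed, we may take the policy to be deterministic.

Constants $C$ may depend on the model and $\bar\alpha$, but not on $\delta,k,\lambda$. All $o(\cdot)$ terms are for fixed $\delta$ and are uniform in $\lambda$ and the policy.

Let $\varphi(x)=(\sqrt{\xi_p}\,x^{\otimes p})_{p\ge0}$, and write $\theta(x)=\langle G,\varphi(x)\rangle$, where $G$ has independent standard normal entries. Let $\psi$ be the corresponding feature map for $\xi'$. Directional derivatives satisfy
$$\begin{aligned}\langle\varphi(x),\partial_v\varphi(y)\rangle&=\xi'(x\cdot y)\,x\cdot v,\\ \langle\partial_{v'}\varphi(x),\partial_v\varphi(y)\rangle&=\xi'(x\cdot y)\,v\cdot v'+\xi''(x\cdot y)(x\cdot v)(y\cdot v').\end{aligned}\tag{4}$$

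The posterior covariance of $G$ is
$$\Big(I+\lambda^{-1}\sum_{s\le t\wedge T}\varphi(x_s)\varphi(x_s)^{\mathsf T}\Big)^{-1}=I-\sum_{s\le t}\beta_s\beta_s^{\mathsf T},$$
where $\beta_t$ is the usual rank-one update and is zero for $t>T$. Put $f_t=\langle\beta_t,\varphi(\cdot)\rangle$. Then
$$\sum_t|\beta_t|^2\le n\xi(1)/\lambda\le Ck,\qquad\sum_tf_t(D)^2\le\xi(1). \tag{5}$$

Interpolate the standardized innovations with independent Brownian bridges, and continue independently after $T$. This gives a Brownian motion $W$ on $[0,n]$, with filtration $(\mathcal F_t)$. The whole trial is a function of $W$. The final posterior mean of $\theta(x)$ is $\int_0^nf_t(x)\,dW_t$, where sequences indexed by $t$ are held constant on $(t-1,t]$.

### A.2. Grouping the Patients

The next lemma uses the energy-increment argument of strong regularity lemmas (Alon et al. 2000).

**Lemma 1.** *There is a random integer $m$, bounded in terms of $\delta$ and $L$, and a partition of each block into at most $m$ cells, determined by $m$ and that block's arms, with the following property. Let $y(t)$ be the average arm in the cell of patient $t$. Let $\Pi$ project onto the span of $D$ and all cell averages. Then*
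$$\sum_t|\Pi x_t-y(t)|^2\le9\delta^2n.$$

*Proof.* Let $e(m)\in[0,n]$ be the least total within-cell sum of squares with at most $m$ cells per block. Set $m_0=1$ and $m_{j+1}=m_j\lceil3/\delta\rceil^{Lm_j+1}$. Some $j\le\delta^{-2}$ has $e(m_j)-e(m_{j+1})\le\delta^2n$. Take $m=m_j$ and the optimal partitions, with ties broken by a fixed rule.

The range of $\Pi$ has dimension at most $Lm+1$. Split each cell according to the point nearest to $\Pi x_t$ in a $\delta$-net of its unit ball. This gives at most $m_{j+1}$ cells per block, with averages $y'(t)$. The sum of squares falls by $\sum_t|y'(t)-y(t)|^2$, which is therefore at most $\delta^2n$. Finally, $|\Pi x_t-y(t)|\le2\delta+|y'(t)-y(t)|$. ∎

Number the cells $r=1,\dots,R$ in block order. Let $y_r$ be the average of cell $r$, let $\alpha_rk\lambda$ be its size, and put $y_{R+1}=D$.

### A.3. Information About One Component

Consider normal vectors $g_r$ with covariances $\xi'(y_r\cdot y_s)I_d$, observed as in a plan with precision matrices
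$$w_{r,i}=\alpha_r\Gamma(\sqrt k\,y_{r,i})=\lambda^{-1}\sum_{t\in\text{cell }r}(x_t-y_r)_i(x_t-y_r)_i^{\mathsf T}.$$
Let $u_{i,l}$ be the reduction in the covariance of $g_{R+1}$ from observing the cells in blocks $1,\dots,l$. The weights $\alpha_r$ in a block sum to at most $2\delta$, so
$$u_{i,0}=0,\qquad u_{i,l}\preceq\xi'(1)I_d,\qquad 0\preceq u_{i,l+1}-u_{i,l}\preceq C\delta I_d. \tag{6}$$
The corresponding quantity in the trial is
$$U_{i,l}=\sum_{t\le\tau_l}\nabla_if_t(D)\nabla_if_t(D)^{\mathsf T}.$$
Write $[\,\cdot\,]_+$ for the positive part of the largest eigenvalue.

**Lemma 2.** *On every path, $k^{-1}\sum_i\max_l[U_{i,l}-u_{i,l}]_+\le C\delta+o(1)$.*

*Proof.* For a positive semidefinite operator $Q$,
$$\langle z,(I+Q)^{-1}z\rangle=\max_h\{2\langle z,h\rangle-|h|^2-\langle h,Qh\rangle\}. \tag{7}$$
Fix $i$, $l$, and a unit vector $e\in\mathbb R^d$. Sums over $t$ below run to $\tau_l\wedge T$.

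Apply (7) to the posterior variance of $e\cdot g_{R+1}$. The maximizer $\tilde h=(\tilde h_1,\dots,\tilde h_d)$ has the form $\tilde h_j=\sum_{r\le R+1}\gamma_{jr}\psi(y_r)$ and satisfies $|\tilde h|^2\le\xi'(1)$. The function $\Phi(y)=(\langle\psi(y),\tilde h_j\rangle)_j$ is thus bounded by $C$ and $C$-Lipschitz on the unit ball, and
$$\xi'(1)-e^{\mathsf T}u_{i,l}e=2e\cdot\Phi(D)-|\tilde h|^2-\lambda^{-1}\sum_t\big((x_t-y(t))_i\cdot\Phi(y(t))\big)^2. \tag{8}$$

Now apply (7) to the trial, with $z$ the derivative of $\varphi$ at $D$ in direction $e$ of component $i$. The left side is $|z|^2-e^{\mathsf T}U_{i,l}e$, and $|z|^2\le\xi'(1)+C/k$. Let $v_j$ be the image under $I-\Pi$ of the $j$th coordinate vector of component $i$. Use the test vector
$$h=\sum_{j,r}\gamma_{jr}\,\partial_{v_j}\varphi(y_r).$$
Each $v_j$ is orthogonal to every $y_r$, and the Gram matrix of the $v_j$ is at most $I_d$. Hence (4) gives
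$$|h|^2\le|\tilde h|^2,\qquad\langle z,h\rangle\ge e\cdot\Phi(D)-C\operatorname{tr}\Pi_{ii},\qquad\langle\varphi(x),h\rangle=(x-\Pi x)_i\cdot\Phi(\Pi x),$$
where $\Pi_{ii}$ is the $i$th diagonal block of $\Pi$.

Put $\eta_t=\Pi x_t-y(t)$. Comparing with (8), and using $|(x_t-y(t))_i|\le2/\sqrt k$, we obtain
$$e^{\mathsf T}(U_{i,l}-u_{i,l})e\le\frac Ck+C\operatorname{tr}\Pi_{ii}+\frac C\lambda\sum_{t\le T}\Big(|\eta_{t,i}|+\frac{|\eta_t|}{\sqrt k}\Big)\Big(|\eta_{t,i}|+\frac1{\sqrt k}\Big).$$
The right side does not depend on $e$ or $l$. Its sum over $i$ is at most $C(Lm+2)+C\lambda^{-1}\sum_t|\eta_t|$. By Lemma 1, $\sum_t|\eta_t|\le3\delta n\le C\delta k\lambda$. ∎

### A.4. Separating the Reward by Component

Let the summary $\mathsf A$ record $T$, $m$, and the number of cells in each block. Let it also record all $\alpha_r$ and $y_r\cdot y_s$, rounded to multiples of $1/k$. For fixed $\delta$, its entropy is $O(\log k)$.

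Let $D^{(1)}$ and $D^{(2)}$ be observations of $D$ with independent $\mathcal N(0,I/\nu)$ errors, where $\nu=k^{3/4}$. The use of weak Gaussian side information comes from stochastic localization (Eldan 2020, El Alaoui and Montanari 2022). Set
$$\mathcal G_t=\mathcal F_t\vee\sigma(\mathsf A,D^{(1)},D^{(2)}).$$

We use the following known result (Föllmer 1985, Ankirchner et al. 2006). Suppose a random element $\Xi$ has finite mutual information $\mathcal I$ with $W$. Then, in the filtration $\mathcal F_t\vee\sigma(\Xi)$, the process $W$ is a Brownian motion plus an adapted drift $\int h_t\,dt$, and $\mathbb E\int h_t^2\,dt=2\mathcal I$.

Each $D^{(j)}$ carries information at most $\nu/2$, and $D$ has entropy at most $k\log(d+1)$. Therefore,
$$dW=d\bar W+\bar h\,dt=dW'+h'\,dt,\qquad\mathbb E\!\int\bar h^2=o(k),\qquad\mathbb E\!\int (h')^2=O(k). \tag{9}$$
Here $\bar W$ is a Brownian motion for $\mathcal G_t$, and $W'$ is one for $\mathcal G_t\vee\sigma(D)$. Define
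$$\ell_t=\mathbb E[\nabla f_t(D)\mid\mathcal F_{t-1},D^{(1)}],\qquad Z_t=\int_0^t\ell_s\,d\bar W_s\in\mathbb R^{dk}.$$

**Lemma 3.** *We have*
$$\mathbb E[\Delta^T\theta(D)]=\mathbb E[\Delta^TD\cdot Z_n]+o(\sqrt k),\qquad\mathbb E\sum_i\max_l\|\langle Z_i\rangle_{\tau_l}-U_{i,l}\|=o(k).$$

*Proof.* For a polynomial $f$, put $f^\sharp(y)=\mathbb Ef(y+\sqrt{-1/\nu}\,N')$, with $N'$ standard normal. Taylor expansion and orthogonality of Hermite polynomials give, for standard normal $N$,
$$\mathbb E\big(f^\sharp(x+N/\sqrt\nu)-f(x)\big)^2=\sum_{j\ge1}\frac{\|\nabla^jf(x)\|_F^2}{j!\,\nu^j}. \tag{10}$$
For random $x$ independent of $N$, the mean of the right side therefore bounds the mean squared error of the conditional expectation of $f(x)$ given $x+N/\sqrt\nu$.

For $f=\langle\beta,\varphi(\cdot)\rangle$ and $|x|\le1$, Cauchy–Schwarz and Assumption 1 give
$$\frac{\|\nabla^jf(x)\|_F^2}{j!}\le|\beta|^2\sum_{p\ge j}\frac{\xi_p\,p!\binom pj}{(p-j)!}\le|\beta|^2Be^{2B}(2B)^j .$$
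So the error bound extends to these functions by truncating the series.

Apply it conditionally on $\mathcal F_{t-1}$ to each partial derivative of $f_t$. By (5),
$$\mathbb E\sum_t|\nabla f_t(D)-\ell_t|^2\le Ck/\nu. \tag{11}$$
Because $\sum_t|\nabla f_t(D)|^2\le Ck$, the second claim follows from Cauchy–Schwarz.

Next, condition on $\mathcal F_{t-1}$ and $D^{(1)}$, and apply the error bound to $x\mapsto f_t(x)-\ell_t\cdot x$ with the observation $D^{(2)}$. The term $j=1$ in (10) is controlled by (11). Thus
$$f_t(D)=\ell_t\cdot D+r_t+e_t,\qquad\mathbb E\sum_te_t^2\le Ck/\nu^2=o(1),$$
where $r_t$ is $\mathcal G_{t-1}$-measurable. The posterior mean of $\theta(D)$ is then
$$D\cdot Z_n+\int f_t(D)\bar h_t\,dt+\int r_t\,d\bar W_t+\int e_t\,dW'_t+\int e_t(h'_t-\bar h_t)\,dt .$$
Multiply by $\Delta^T$, which is $\mathcal G_0$-measurable, and take expectations. The integrals against $\bar W$ and $W'$ have mean zero. The two $dt$ integrals contribute $o(\sqrt k)$ by (5), (9), and Cauchy–Schwarz. ∎

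### A.5. Imitating a Random Component

Choose a component $\iota$ uniformly and independently, and add it to $\mathcal G_0$. Put
$$Y_r=\sqrt k\,y_{r,\iota},\qquad X=\sqrt k\,D_\iota,\qquad z=Z_\iota .$$
Then $\mathbb E[D\cdot Z_n\mid\mathsf A]=\sqrt k\,\mathbb E[X\cdot z_n\mid\mathsf A]$.

Replace each $\alpha_r$ and each $y_r\cdot y_s$ by its conditional mean given $\mathsf A$. The latter mean is $q_{rs}=\mathbb E[Y_r\cdot Y_s\mid\mathsf A]$. Each number changes by at most $1/k$. Let $u_l$ be the matrix $u_{\iota,l}$ recomputed with these numbers. It differs from $u_{\iota,l}$ by $o(1)$. Given $\mathsf A$, it is a function of the $Y_r$ in blocks $1,\dots,l$, so it is $\mathcal G_{\tau_l}$-measurable.

By (6) and Lemmas 2 and 3,
$$\chi=\max_{0\le l<L}[\langle z\rangle_{\tau_{l+1}}-u_l]_+\quad\text{satisfies}\quad\mathbb E\chi\le C\delta+o(1).$$
Put $\bar u_l=u_l+\sqrt\delta\,I_d$. Let $z'$ be $z$ stopped at the first time $t$, in any $[\tau_l,\tau_{l+1}]$, at which $[\langle z\rangle_t-u_l]_+=\sqrt\delta$. Then $\langle z'\rangle_{\tau_{l+1}}\preceq\bar u_l$ for all $l<L$, and
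$$\mathbb E|z_n-z'_n|^2\le d\,\mathbb E\big[(\xi'(1)+\chi)\mathbf 1\{\chi\ge\sqrt\delta\}\big]\le C\sqrt\delta+o(1). \tag{12}$$

Now condition on $\mathsf A$. Let the record $H_l$ contain the $Y_r$ of blocks $1,\dots,l$, together with $z'_{\tau_j}$ and $\langle z'\rangle_{\tau_j}$ for $j\le l$. Include $X$ in $H_L$. We complete $z'$ to a normal vector, a device also used by Eldan and Lehec (2014). With fresh standard normal $N$, set
$$S_l^+=z'_{\tau_{l+1}}+(\bar u_l-\langle z'\rangle_{\tau_{l+1}})^{1/2}N.$$
For each $v$, the process $\exp(\sqrt{-1}\,v\cdot z'_t+v^{\mathsf T}\langle z'\rangle_tv/2)$ is a bounded martingale. Hence
$$\begin{aligned}S_l^+\mid H_l&\sim\mathcal N(z'_{\tau_l},\ \bar u_l-\langle z'\rangle_{\tau_l}),\\ S_l^+\mid H_{l+1}&\sim\mathcal N(z'_{\tau_{l+1}},\ \bar u_l-\langle z'\rangle_{\tau_{l+1}}).\end{aligned}\tag{13}$$

On a new probability space, take $(g_r)$ with covariances $\xi'(q_{rs})I_d$. We define a plan with one stage per cell. It uses its seed to draw $S_0\sim\mathcal N(0,\sqrt\delta\,I_d)$. For $l=0,\dots,L-1$, it then does the following:

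1. Draw $H_{l+1}$ from its conditional law given $(H_l,S_l^+)$, evaluated at $(H_l,S_l)$.
2. Run the stages of block $l+1$ with the $Y_r$ just drawn.
3. Set $S_{l+1}$ equal to $S_0$ plus the current posterior mean of $g_{R+1}$.

Suppose $(H_l,S_l)$ has the law of $(H_l,S_l^+)$, as it does for $l=0$. Then $(H_{l+1},S_l)$ has the law of $(H_{l+1},S_l^+)$. Given the plan's past, $S_{l+1}-S_l$ is $\mathcal N(0,u_{l+1}-u_l)$. By (13), the supposition carries over to $l+1$ whenever $l+1<L$.

Thus the plan reproduces the joint law of $(Y_1,\dots,Y_R,X)$, and in particular it satisfies (3). Because $X$ is drawn before block $L$ is run,
$$\mathbb E[X\cdot g_{R+1}]=\mathbb E[X\cdot(S_{L-1}-S_0)]\ge\mathbb E[X\cdot z'_n\mid\mathsf A]-C\delta^{1/4}.$$

The plan also reproduces the conditional mean of $\bar\mu(D)$ and the factor $\Delta^T$. Because $c$ is affine, the normalized undiscounted cost of cell $r$ is $\alpha_r\bar c(y_r)+o(1)$. Discount factors vary by at most $C\delta$ within a block, so the discounted costs agree to within $C\delta+o(1)$.

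The plan has value at most $J^*$. Averaging over $\mathsf A$ and using Lemma 3 and (12) gives
$$V^\pi/(P\sqrt k)\le J^*+C\delta^{1/4}+o(1).$$
Let $k\to\infty$, then $\delta\to0$, and then $\bar\alpha\to\infty$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 1

### B.1. Regular Plans Suffice

Suppose the stage lengths of a sequence of plans converge and their decision rules converge almost everywhere. We claim that $q$ and $J$ converge.

Assume that $(q_{js})_{j,s\le r}$ converges. Write $(g_1,\dots,g_r)$ as the square root of its covariance applied to a standard normal vector. The joint density of that vector, $\omega$, and $O_1,\dots,O_r$ converges almost everywhere, hence in $L^1$. So $(q_{js})_{j,s\le r+1}$ converges. The same argument at the last stage, with $g_{R+1}$ included, gives convergence of $J$.

We may therefore take positive stage lengths and approximate each rule by a step function on finitely many boxes, with interior values for $r\le R$. Redefining the rules on a few short intervals of seeds makes $Y_1,\dots,Y_R$ linearly independent in $L^2$. Thus regular plans approach $J^*$.

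Fix a regular plan and let $k,\lambda\to\infty$. It remains to show that its trial has normalized value tending to $J$. Constants may now depend on the plan.

### B.2. Each Stage Measures a Gradient

Let $\theta^\circ(y)$ be the average of $\theta(x)$ over arms $x$ with independent doses and mean $y$. It is affine in each $y_i$. For a unit vector $v$,
$$\operatorname{Var}\big(v\cdot\nabla\theta^\circ(y)-v\cdot\nabla\theta(y)\big)\le C/k. \tag{14}$$
To see this, group the degree-$p$ features by component indices $(i_1,\dots,i_p)$. The two linear functionals of $G$ agree when these indices are distinct. On any other group, each has norm at most $C\sqrt{\xi_p}\,k^{-(p-1)/2}\sum_s|v_{i_s}|$. With one index fixed, at most $p^2k^{p-2}$ tuples contain a repeat. The variance is thus at most $C\sum_p\xi_pp^4/k$.

The arms and possible centers $y_r$ form a set of size $e^{O(k)}$. Apply Gaussian tail bounds over pairs in this set and over a $1/2$-net of unit vectors $v$. With probability tending to one, all $y,y'$ in the set satisfy
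$$\begin{gathered}|\nabla\theta(y)|\le C\sqrt k,\qquad|\nabla\theta^\circ(y)-\nabla\theta(y)|\le C,\\|\nabla\theta(y)-\nabla\theta(y')|\le C\sqrt k\,|y-y'|.\end{gathered}\tag{15}$$
On this event, the Efron–Stein inequality bounds the variance of $\theta(x)$ under any independent randomization by $C$.

Fix stage $r$, put $z_t=x_t-y_r$, and let $\epsilon_t$ be the outcome noise. Condition on $\theta$ and the past. The sum $\lambda^{-1}\sum_tz_t(\theta(x_t)-\theta^\circ(y_r))$ has mean $(1+o(1))\hat w_r\nabla\theta^\circ(y_r)$ and total variance $O(n_r/\lambda^2)=o(k)$. Centering at $\bar{\mathsf y}$ instead of $\theta^\circ(y_r)$ changes it by $O_{\mathbb P}(\lambda^{-1/2})$.

The noise contribution is
$$\lambda^{-1}\sum_tz_t\epsilon_t=Q^{1/2}N_r,\qquad Q=\lambda^{-1}\sum_tz_tz_t^{\mathsf T}.$$
Here $N_r\in\mathbb R^{dk}$ can be taken standard normal and independent of $\theta$, the seeds, earlier stages, and the $z_t$. We have $\mathbb E\|Q-\hat w_r\|_F^2=o(k)$. The eigenvalues of $\hat w_r$ are bounded below, so the same estimate holds for the square roots. Therefore,
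$$\begin{aligned}\lambda^{-1}\sum_tz_t\epsilon_t&=\hat w_r^{1/2}N_r+o_{\mathbb P}(\sqrt k),\\ \hat g_r&=\nabla\theta(y_r)+\hat w_r^{-1/2}N_r+o_{\mathbb P}(\sqrt k).\end{aligned}\tag{16}$$

### B.3. The Components Follow Independent Copies of the Plan

We use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). We construct $k$ independent copies of the plan with seeds $\omega_i$ and noises $N_{r,i}$. Write $\mathbf g_r$, $\mathbf w_r$, and $\mathbf O_r$ for their stacked variables, and put $\bar y_r=k^{-1/2}(Y_{r,i})_i$. Let $\Pi_r$ project onto the orthogonal complement of $\bar y_1,\dots,\bar y_r$. The construction will ensure that
$$\Pi_r(\nabla\theta(\bar y_r)-\mathbf g_r)=o_{\mathbb P}(\sqrt k). \tag{17}$$

If $\xi'$ is constant, take every $\mathbf g_r$ equal to the constant gradient. Otherwise, $(\xi'(q_{rs}))_{r,s\le R}$ is nonsingular by the Schur product theorem, and we proceed inductively.

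Condition on the seeds, all $N_j$, the earlier gradients $\nabla\theta(\bar y_j)$, and any earlier auxiliary draws. These determine $\bar y_1,\dots,\bar y_r$. Let $\hat a_j$ and $\hat s^2$ be the regression coefficients and residual variance of index $r$ on earlier indices, under the covariance matrix $(\xi'(\bar y_j\cdot\bar y_l))$. By (4),
$$\Pi_r\Big(\nabla\theta(\bar y_r)-\sum_{j<r}\hat a_j\nabla\theta(\bar y_j)\Big)=\hat s\,\Pi_r\gamma_r,$$
where $\gamma_r$, completed by auxiliary draws, is conditionally standard normal. By the law of large numbers, $(\hat a,\hat s)$ converges to its value $(a,s)$ under $(\xi'(q_{jl}))$. Set $\mathbf g_r=\sum_{j<r}a_j\mathbf g_j+s\gamma_r$. This has the required law and satisfies (17).

We next show by induction that
$$\hat Y_{r,i}=Y_{r,i}\quad\text{for all but }o_{\mathbb P}(k)\text{ components},\qquad r\le R+1. \tag{18}$$
This holds for $r=1$. Suppose it holds through $r$, and put $\mathbf o_r=\mathbf g_r+\mathbf w_r^{-1/2}N_r$. Equations (15)–(17) give $\Pi_r(\hat g_r-\mathbf o_r)=o_{\mathbb P}(\sqrt k)$. The law of large numbers gives
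$$\mathbf o_r\cdot\bar y_j=\sqrt k\,\mathbb E[g_r\cdot Y_j]+o_{\mathbb P}(\sqrt k),\qquad j\le r.$$
Also $|y_j-\bar y_j|=o_{\mathbb P}(1)$, and the limiting Gram matrix is nonsingular. Step 3 of the trial therefore yields $\hat o_r-\mathbf o_r=o_{\mathbb P}(\sqrt k)$, and hence $\hat O_r-\mathbf O_r=o_{\mathbb P}(\sqrt k)$.

The arguments of $F_{r+1}$ have a density, and $F_{r+1}$ is locally constant almost everywhere. This proves (18) for $r+1$.

### B.4. The Value of the Trial

By (18), the normalized costs and $\bar\mu(D)$ converge in mean to their values under the plan. It remains to evaluate $\mathbb E\theta(D)$.

The normal equations give $\mathbb E[G\mid\text{data}]=\lambda^{-1}\sum_t\varphi(x_t)\mathbb E[\epsilon_t\mid\text{data}]$. This identity and its counterpart for the plan imply
$$\begin{aligned}\mathbb E\theta(D)&=\lambda^{-1}\mathbb E\sum_t\epsilon_t\,\xi(x_t\cdot D),\\ \mathbb E[X\cdot g_{R+1}]&=\sum_r\xi'(q_{r,R+1})\,\mathbb E[X\cdot w_r^{1/2}N_r].\end{aligned}\tag{19}$$
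Within stage $r$, expand
$$\xi(x_t\cdot x)=\xi(y_r\cdot x)+\xi'(y_r\cdot x)\,z_t\cdot x+E_t(x),\qquad|E_t(x)|\le C(z_t\cdot x)^2 .$$
We consider the contributions of these three terms to $\mathbb E\theta(D)/\sqrt k$.

The first tends to zero. Indeed, $\xi(y_r\cdot D)$ converges to a constant in $L^2$, and $\sum_t\epsilon_t/(\lambda\sqrt k)$ has mean zero and bounded variance.

The second is the mean of a variable bounded in $L^2$. By (16), (18), and the law of large numbers, it tends to the $r$th summand in the second line of (19).

For the third, fix an arm $x$ and put $s=z_t\cdot x$. Then $|s|\le2$, and Hoeffding's inequality gives $\mathbb P(|s|>u)\le2e^{-ku^2/2}$ conditionally on earlier stages. Hence
$$\mathbb Ee^{ks^4/32}\le1+\mathbb E\big[(ks^4/32)e^{ks^2/8}\big]\le1+C/k.$$
Multiplying over patients and summing over the $e^{O(k)}$ arms gives
$$\mathbb E\max_x\sum_t(z_t\cdot x)^4\le C(1+n_r/k^2)=o(\lambda).$$
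Given the past and the stage's arms, $\lambda^{-1}\sum_t\epsilon_tE_t(x)$ is a centered normal process in $x$. Its largest variance has mean $o(1)$. Its expected maximum absolute value is therefore $o(\sqrt k)$.

Thus $\mathbb E\theta(D)/\sqrt k\to\mathbb E[X\cdot g_{R+1}]$, and $V^\pi/(P\sqrt k)\to J$ along every sequence with $k,\lambda\to\infty$. Together with Appendix A, this proves Theorem 1. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Proposition 1

Take $R$ stages of length $\alpha$. The seed picks a stage $j$ uniformly. Set $Y_r=0$ for $r\le j$, and $Y_r=X=\operatorname{sign}O_j$ for $r>j$. Then $q_{rr}=q_{r,R+1}=(r-1)/R$, so
$$\mathbb E[Xg_{R+1}]=\frac1R\sum_r\sqrt{\frac2\pi}\,\frac{q_{rr}}{\sqrt{q_{rr}+1/\alpha}}\;\longrightarrow\;\frac23\sqrt{\frac2\pi}>0.53$$
as $\alpha,R\to\infty$. Fix large $\alpha$ and $R$, and then take $c$ small.

If the design does not depend on outcomes, all of $Y_1,\dots,Y_R$ in Appendix A.5 can be included in $H_0$. The upper bound then involves only plans in which these variables are functions of $\omega$.

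For such a plan, let $m=\mathbb E[X\mid\omega]$ and $q=\mathbb Em^2$. Because $\xi'$ is the identity, we may write $g_r=g(Y_r)$ for an independent isonormal process $g$ indexed by $L^2$. The normal variable $g(X-m)$ is independent of $g_1,\dots,g_R$, and hence of $X$. Therefore,
$$\mathbb E[Xg_{R+1}]=\mathbb E[(X-m)g(m)]\le\sqrt{(1-q)q}\le1/2.\qquad∎$$

### C.2. Proof of Theorem 2

Rescale so that $P=\sigma=1$, absorb any implementation costs into the prior means, and let $c$ be the sampling cost.

*Upper bound.* Take a deterministic policy $\pi$ that is at least as good as stopping at once. Then $c\,\mathbb ET\le\sqrt{2\log M}$. Let $L=\lceil cT\rceil$ and $p_j=\mathbb P(L=j)$. Comparison with a geometric law bounds the entropy of $L$ by
$$H(L)\le1+\log(1+\mathbb EL)\le1+\log(2+\sqrt{2\log M}).$$

The policy is a function of its standardized innovations $N_t$. The posterior mean of arm $x$ is its prior mean plus $\sum_{t\le T}f_t(x)N_t$. The $f_t$ depend only on the arms sampled, and $\sum_tf_t(x)^2\le1$.

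Fix $j$ with $p_j>0$. The event $\{L=j\}$ depends on the first $\lfloor j/c\rfloor$ innovations. Define a new policy that converts each actual innovation $N_t$ into a substitute $\tilde N_t$. It uses the quantile transform to the conditional law of the $t$th innovation, given the earlier substitutes and $L=j$.

Talagrand (1996) shows that the quantile coupling of a standard normal variable with another law has mean squared distance at most twice that law's relative entropy. By the chain rule,
$$\mathbb E\sum_t(\tilde N_t-N_t)^2\le2\log(1/p_j).$$

The new policy follows the decisions of $\pi$ on the substitutes and pads its sample to exactly $\lfloor j/c\rfloor$ patients. By Cauchy–Schwarz, the expected reward of its selected arm is at least that of $\pi$ given $L=j$, less $\sqrt{2\log(1/p_j)}$. Its cost is at most $j$. Averaging over $j$ gives
$$V^*_{\rm fix}\ge V^\pi-1-\sqrt{2H(L)}.$$

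*Lower bound.* Fix $\eta\in(0,1/2)$. Put
$$k=\lfloor\log_8M\rfloor,\quad K=\lfloor\eta\sqrt k\rfloor,\quad k_j=k+j\lfloor k/K\rfloor,\quad c=\frac{\eta}{2\sqrt{\pi k}} .$$
Let $b_1,\dots,b_K,g_1,\dots,g_{2k}$ be independent standard normal variables. For $j\le K$ and $s\in\{\pm1\}^{k_j}$, create an arm with sampling variance $\Lambda$ and mean
$$-ck_j+\sqrt{1-\eta^2}\,b_j+\frac\eta{\sqrt{2k}}\sum_{i\le k_j}s_ig_i .$$
For each $b_j$ and $g_i$, add a probe arm with mean equal to that variable minus $\Lambda$, and with sampling variance $1/\Lambda$. For large $M$ there are at most $M$ arms, each with prior variance at most one.

Let $\Lambda\to\infty$ with $M$ fixed. The optimal fixed sample size stays bounded. Outcomes of the other arms can then be replaced by pure noise at vanishing total variation cost, and probes become exact and not worth selecting. It therefore suffices to compare policies that use exact probes only. Each probe of a relevant $g_i$ adds $2c$ to the expected reward.

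An adaptive policy probes all the $b_j$, picks the index $j$ with the largest value, and then probes $g_1,\dots,g_{k_j}$. Its value is $\sqrt{1-\eta^2}\,\mathbb E\max_jb_j-Kc$.

Now fix a sample size $n$, and reveal the $b_j$ at no cost. At most $\min(n,k_j)$ of $g_1,\dots,g_{k_j}$ are probed. Over the probed indices $i\le k_j$, the martingale sum of $\eta(|g_i|-\mathbb E|g_i|)/\sqrt{2k}$ is sub-Gaussian with parameter $\eta$. Also,
$$2c\min(n,k_j)-ck_j-cn=-c|n-k_j|.$$
The value is thus at most
$$\sum_j\mathbb E\big(|b_j|-c|n-k_j|\big)^++\eta\sqrt{2\log K}.$$
Consecutive values of $ck_j$ differ by at least $1/(4\sqrt\pi)$, so the sum is bounded by an absolute constant.

Because $Kc\le1$ and $2\log K\sim\log\log M$, the gap is at least $(\sqrt{1-\eta^2}-\eta-o(1))\sqrt{\log\log M}$. Let $\eta\to0$. ∎
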